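\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sV}{\mathbf{V}}
\newcommand{\sW}{\mathbf{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{\bf Lossy Joint Source-Channel Coding for General Sources and
Channels: Information Spectra and Coding Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Han gave a sufficient and a necessary condition, differing only in the sign
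of a vanishing margin, for lossless transmission of a general countable source
over a general channel. We extend both conditions, with the same margin and
for every error level $0\le\vep<1$, to arbitrary sources under an arbitrary
excess-distortion criterion. All alphabets are standard Borel. We also express
the conditions through the performance of source coding and channel coding
alone. Let $A$ and $B$ be independent, where $\Pr\{A>M\}$ and $\Pr\{B\le M\}$
are the optimal error probabilities of source codes and of channel codes of
size $M$. Then the optimal excess-distortion probability $\vep^*$ of joint
coding satisfies
\[
\Pr\{KB<A\}-\frac1{2K}\ \le\ \vep^*\ \le\ \Pr\{B\le KA\}+\frac1{\sqrt K}
\qquad(K=1,2,\dots).
\]
The constant $1/2$ on the left and the order $K^{-1/2}$ on the right are
optimal. If $\log A$ or $\log B$ is asymptotically spread out, then
$\vep^*=\Pr\{B\le A\}+o(1)$, and the margin disappears. The lower bound also
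holds with decoder side information and any loss with values in $[0,1]$,
whereas the upper bound can fail there. Han's separation theorems for
vanishing error follow in that generality.

\section{Introduction}

A source $\sV$ is transmissible over a channel $\sW$ if some sequence of joint
source-channel codes has vanishing error probability. For stationary
memoryless systems, Shannon \cite{shannon} showed that this is governed by a
comparison of two numbers, the rate-distortion function and the capacity. For
general sources and channels two numbers do not suffice. Vembu, Verd\'u and
Steinberg \cite{vvs} replaced them, in the lossless case, by information
spectra. Han \cite{han} then proved a closely matching pair of theorems: the
condition
\begin{equation}\label{eq:han}
\limsup_{n\to\infty}\Pr\left\{\frac1n\log\frac{W_n(Y_n|X_n)}{P_{Y_n}(Y_n)}
\le\frac1n\log\frac1{P_{V_n}(V_n)}\pm\gamma_n\right\}\le\vep
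\end{equation}
for some input $X_n$ is sufficient for asymptotic error at most $\vep$ with the
plus sign, and necessary with the minus sign. Here $\gamma_n\to0$ and
$n\gamma_n\to\infty$. These theorems require a countable source alphabet and
exact reproduction. The purpose of this paper is to remove both requirements.

The lossless and list-decoding bounds have since been sharpened in
\cite{campo,vazquez,ef26}. For a distortion threshold, Csisz\'ar \cite{csiszar}
studied error exponents of memoryless systems, and their dispersion was found by
Wang, Ingber and Kochman \cite{wik} and by Kostina and Verd\'u \cite{kv}. The
latter authors also gave nonasymptotic bounds for arbitrary systems, and Li and
Anantharam \cite{la} strengthened the direct part by Poisson matching. In the
random-coding bounds of \cite{kv,la} the channel input is independent of the
source. This restriction can cost a nonvanishing amount of error probability
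(Example~\ref{ex:side}). Indeed, the lossless second-order laws of Yaguchi and
Hayashi \cite{yh}, and of Baghali Khanian et al.\ \cite{cq} for
classical-quantum channels, rely on inputs that depend on the source. Lossy
separation over a general channel was proved by Agarwal, Mitter and Sahai
\cite{ams} for memoryless sources. Elkayam and Feder \cite{ef13} extended it to
sources for which sphere packing is tight, and asked whether that assumption
can be relaxed. We know of no earlier matching conditions for an arbitrary
source, distortion measure and channel.

Section~\ref{s:def} introduces the model and the \emph{coding spectra}, which
record the optimal error probabilities of source codes and of channel codes of
all sizes. Section~\ref{s:lem} proves two pairs of nonasymptotic bounds, one for
information spectra and one for coding spectra, and examines their sharpness.
There are two main new steps. One is a direct bound that permits any dependence
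between source and input, although one reproduction point serves many source
outputs. The other is a simulation of any channel by a noiseless link whose
random size is governed by the coding spectrum of that channel.

Section~\ref{s:zero} treats vanishing error, allowing decoder side information
and any bounded loss. Section~\ref{s:eps} contains the main theorems, which
extend (\ref{eq:han}) to every $\vep$ and every excess-distortion criterion
without side information. We show there that the margin $\gamma_n$ can be dropped
when one coding spectrum is spread out. In general our sufficient and necessary
conditions remain separated by this margin, as Han's do. Finally,
Section~\ref{s:sep} derives separation theorems of the traditional type, with
no sphere-packing assumption, and shows that under an excess-distortion
criterion source and channel dispersions add whenever both normal
approximations hold and are not both degenerate.

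\section{Basic Notation and Definitions}\label{s:def}

All alphabets are standard Borel spaces and may depend on $n$ in any way. All
maps are measurable and logarithms are natural. We call $\{\gamma_n\}$
\emph{admissible} if $\gamma_n>0$, $\gamma_n\to0$ and $n\gamma_n\to\infty$. The
subscript $n$ is omitted when $n$ is fixed.

\subsection{General Sources}

A \emph{general source} $\sV$ consists, for each $n$, of a random pair
$(V_n,S_n)$, a reproduction alphabet $\mathcal Z_n$ and a loss
$\ell_n(v,s,z)\in[0,1]$. The encoder sees $V_n$, and the decoder sees the side
information $S_n$.

We call $\sV$ a \emph{threshold source} if there is no side information and
$\ell_n$ takes only the values $0$ and $1$. We then write
$\Gamma_n(v)=\{z:\ell_n(v,z)=0\}$ for the set of acceptable reproductions. The
excess-distortion criterion is the case $\Gamma_n(v)=\{z:d_n(v,z)\le D_n\}$, with
arbitrary $d_n$ and $D_n$. The model of \cite{han} has a countable alphabet and
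$\Gamma_n(v)=\{v\}$.

\subsection{General Channels}

A \emph{general channel} $\sW$ is a sequence of Markov kernels $W_n$ from
$\mathcal X_n$ to $\cY_n$. For an input $X$ with output $Y$, let $g$ be the
density of the absolutely continuous part of $P_{XY}$ with respect to
$P_X\times P_Y$. We set $g=\infty$ on a $(P_X\times P_Y)$-null set carrying the
singular part. Then $g(X,Y)>0$ almost surely, and
\begin{align}
&\textstyle\int g(x,y)P_X(dx)\le1 &&\text{for $P_Y$-almost all $y$},\label{eq:g1}\\
&W(dy|x)=g(x,y)P_Y(dy)\ \text{ on }\{y:g(x,y)<\infty\}
&&\text{for $P_X$-almost all $x$}.\label{eq:g2}
\end{align}
For a threshold source, a \emph{test pair} consists of a distribution $Q$ on
$\mathcal Z$ and a kernel $P_{X|V}$, with $V\to X\to Y$ a Markov chain. We put
\[
\imath=\log g(X,Y),\qquad \jmath=\log\frac1{Q(\Gamma(V))}.
\]
Either may be $+\infty$. As usual, $\infty\le\infty$ is true and $\infty<\infty$
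is false.

\subsection{Joint Source-Channel Coding}

A code consists of an encoder $X=\varphi(V)$ and a decoder $Z=\psi(Y,S)$, where
$(V,S)\to X\to Y$. Its \emph{error} is $\E\,\ell(V,S,Z)$. Let $\vep_n^*$ be the
infimum of the error over all codes. Private or shared randomness does not lower
this infimum, because its value can be fixed.

\begin{definition}
For $0\le\vep<1$, the source $\sV$ is \emph{$\vep$-transmissible} over $\sW$ if
$\limsup_n\vep_n^*\le\vep$. For $\vep=0$ we say \emph{transmissible}.
\end{definition}

\subsection{Coding Spectra}

Let $\alpha_n(M)$ be the infimum of the error when the source is sent over a
noiseless channel with $M$ letters. Let $\beta_n(M)$ be the infimum of the average
error probability for $M$ equiprobable messages over $W_n$. The function
$\alpha_n$ is nonincreasing. Deleting a worst message shows that $\beta_n$ is
nondecreasing, and $\beta_n(1)=0$.

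\begin{definition}
Let $A_n$ and $B_n$ be independent random variables in $\{1,2,\dots,\infty\}$ with
\[
\Pr\{A_n>M\}=\alpha_n(M),\qquad \Pr\{B_n\le M\}=\beta_n(M)\qquad(M=1,2,\dots).
\]
The laws of $\frac1n\log A_n$ and $\frac1n\log B_n$ are the \emph{coding spectra}
of the source and the channel.
\end{definition}

We use two classical facts, valid for $t>0$. Feinstein's lemma \cite{feinstein}
gives, for every input,
\begin{equation}\label{eq:fein}
\beta(M)\le\Pr\{\imath\le\log M+t\}+e^{-t}.
\end{equation}
The lemma of Verd\'u and Han \cite{vh} states that the input induced by a channel
code with $M$ equiprobable messages and error probability $p$ satisfies
\begin{equation}\label{eq:vh}
\Pr\{\imath\le\log M-t\}\le p+e^{-t}.
\end{equation}

\section{Fundamental Lemmas}\label{s:lem}

In this section $n$ is fixed and the channel is arbitrary. The first two lemmas
concern information spectra.

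\begin{lemma}[Lossy form of Feinstein's lemma]\label{l:1}
For a threshold source, every test pair and every $t>0$,
\[
\vep^*\le\Pr\{\imath\le\jmath+t\}+\sqrt2\,e^{-t/2}.
\]
\end{lemma}

\begin{remark}
For $X$ independent of $V$, Li and Anantharam \cite{la} proved
$\vep^*\le\E[(1+e^{\imath-\jmath})^{-1}]$. We use their Poisson codebook and
decoding rule. To handle dependence, we attach a quantile label to each codeword
and let the encoder search in a short arc of labels. In the lossless case with
$Q=P_V$, Han's lemma has the smaller remainder $e^{-t}$.
Example~\ref{ex:root} shows that the order $e^{-t/2}$ is unavoidable in general.
\end{remark}

\begin{proof}[Proof of Lemma \ref{l:1}]
Put $\delta=\sqrt2e^{-t/2}$ and $b(v)=Q(\Gamma(v))$. We may assume $\delta<1$.
Using $V$ and independent randomness, form the randomized quantile $U$ of
$\jmath$. Thus $U$ is uniform on $(0,1)$, and $\jmath=h(U)$ almost surely for a
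nondecreasing $h:(0,1)\to[0,\infty]$. The test pair determines a law $P_{UXY}$
with $U\to X\to Y$.

The terminals share a Poisson process $\{(T_k,Z_k,U_k,X_k)\}$, independent of
$(V,U)$, with intensity $\mathrm{Leb}_{(0,\infty)}\times Q\times P_{UX}$. If
$b(V)>0$, the encoder takes the point with the least $T_k$ among those satisfying
\[
Z_k\in\Gamma(V),\qquad U_k\in[U,U+\delta]\pmod 1 .
\]
Call it $(T',Z',U',X')$. If $b(V)=0$, the encoder draws $(U',X')$ from $P_{UX}$
conditioned on the same arc, and we count an error. It sends $X'$. The decoder
receives $Y'$ and outputs the $Z_k$ of the point maximizing $g(X_k,Y')/T_k$. If
there is no unique maximizer, the output is arbitrary.

In both cases $U'=U+\delta\xi\pmod1$, with $\xi$ uniform on $(0,1)$ and independent
of $(V,U)$, and $X'$ is drawn from $P_{X|U}(\cdot|U')$. Hence
\begin{equation}\label{eq:samelaw}
(U',X',Y')\text{ has law }P_{UXY},\qquad\Pr\{U'<U\}=\delta/2 .
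\end{equation}

Let $G=g(X',Y')$, and condition on $(V,U,Z',U',X',Y')$ with $b(V)>0$. Then $T'$ is
exponential with rate $\delta b(V)$. Given $T'$ as well, the other points form a
Poisson process whose intensity is at most the original one. By (\ref{eq:g1}),
the expected number of them with $g(X_k,Y')/T_k\ge G/T'$ is at most $T'/G$. The
conditional error probability is therefore at most $1/(\delta b(V)G)$.

If $U'\ge U$ and $\log G>h(U')+t$, then $h(U)\le h(U')<\infty$. In that case
$b(V)>0$ and $b(V)G>e^t$. By (\ref{eq:samelaw}),
\[
\vep^*\le\Pr\{\imath\le\jmath+t\}+\frac\delta2+\frac{e^{-t}}\delta
=\Pr\{\imath\le\jmath+t\}+\delta.\qedhere
\]
\end{proof}

The matching converse is a routine change of measure, in the manner of
\cite{vh,han,kv}.

\begin{lemma}[Lossy form of the Verd\'u--Han lemma]\label{l:2}
For a threshold source, let $(\varphi,\psi)$ have error $p$. Take
$X=\varphi(V)$, and let $Q$ be the law of $\psi(Y)$. Then for every $t>0$,
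\[
p\ge\Pr\{\imath<\jmath-t\}-e^{-t}.
\]
\end{lemma}

\begin{proof}
Let $b(v)=Q(\Gamma(v))$. By (\ref{eq:g2}), for almost every $v$ the conditional
probability that the code succeeds and $\imath<\jmath-t$ is the $P_Y$-integral of
$g(\varphi(v),\cdot)$ over
\[
\{y:\ \psi(y)\in\Gamma(v),\ g(\varphi(v),y)<e^{-t}/b(v)\}.
\]
This set has $P_Y$-measure at most $b(v)$. So the integral is at most $e^{-t}$,
and it is zero if $b(v)=0$.
\end{proof}

The next two lemmas involve only the coding spectra.

\begin{lemma}[Direct bound by coding spectra]\label{l:3}
For a threshold source and every integer $K\ge1$,
\[
\vep^*\le\Pr\{B\le KA\}+K^{-1/2}.
\]
\end{lemma}

\begin{remark}
Dividing the source into classes with different channel codes goes back to
Csisz\'ar \cite{csiszar}; see also \cite{wik,ump}. Here the classes are quantiles
of $A$, and the component codes are arbitrary nearly optimal codes. The number
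of classes depends only on $K$.
\end{remark}

\begin{proof}[Proof of Lemma \ref{l:3}]
For $u>0$ let $M(u)=\min\{M:1-\alpha(M)>u\}$, with $\min\emptyset=\infty$. For $U$
uniform on $(0,1)$, the variable $M(U)$ has the law of $A$.

Take any grid $0<u_0<u_1<\cdots$ tending to infinity. Put $M_r=M(u_r)$ and
$\cR=\{r:M_r<\infty\}$, a finite initial segment on which $u_r<1$. For
$r\in\cR$, choose a set $\cC_r$ of at most $M_r$ reproduction points that meets
$\Gamma(V)$ with probability greater than $u_r$. Let $J$ be the least $r$ for
which $\cC_r$ meets $\Gamma(V)$, with $J=\infty$ if there is none. Let
$r(u)=\min\{r:u_r\ge u\}$. If $c_0\ge c_1\ge\cdots\ge0$ vanish outside $\cR$ and
$c_\infty=0$, then
\begin{equation}\label{eq:parts}
\E\,c_J=\sum_{r\in\cR}(c_r-c_{r+1})\Pr\{J\le r\}
\ge\sum_{r\in\cR}(c_r-c_{r+1})u_r=\int_0^1c_{r(u)}\,du .
\end{equation}

Let $f(u)=\Pr\{B>KM(u)\}$. This function is nonincreasing, it vanishes when
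$M(u)=\infty$, and $\int_0^1f=\Pr\{B>KA\}$. Fix $\eta>0$. For each $r\in\cR$, choose
a channel code with $KM_r$ messages and success probability at least
$f(u_r)-\eta$. Map $\cC_r$ into its messages by a uniformly random injection,
independently for different $r$.

The encoder selects the first point of $\cC_J\cap\Gamma(V)$ in a fixed order and
sends its image with the $J$th channel code. It acts arbitrarily if $J=\infty$.
The decoder runs all the channel decoders. It finds the least $r$ whose estimate
lies in the image of the $r$th injection, and outputs the preimage.

Condition on $V$ with $J=r$. The transmitted message is uniform, and $Y$ is
independent of the injections numbered $0,\dots,r-1$. Each of these causes a
false stop with probability at most $1/K$. So the success probability is at least
$c_r-\eta$, where $c_r=(f(u_r)-r/K)^+$. Applying (\ref{eq:parts}) and letting
$\eta\to0$ gives
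\[
1-\vep^*\ge\int_0^1\Bigl(f(u_{r(u)})-\frac{r(u)}K\Bigr)du .
\]
Now take $u_r=(r+\theta)\delta$ and average over $\theta$ uniform on $(0,1)$. For
each $u$, the mean of $r(u)$ is $u/\delta$, and $u_{r(u)}-u$ is uniform on
$[0,\delta)$. Since $\int_0^1f(u+w)\,du\ge\int_0^1f-w$ for $w\ge0$, we obtain
\[
1-\vep^*\ge\Pr\{B>KA\}-\frac\delta2-\frac1{2\delta K}.
\]
Choose $\delta=K^{-1/2}$.
\end{proof}

\begin{lemma}[Converse bound by coding spectra]\label{l:4}
For every general source, with or without side information, and every integer
$K\ge1$,
\[
\vep^*\ge\Pr\{KB<A\}-\frac1{2K}.
\]
In particular, for all positive integers $M$ and $K$,
\begin{equation}\label{eq:prod}
\beta(M)\,\alpha(KM)\le\vep^*+\frac1{2K}.
\end{equation}
\end{lemma}

\begin{remark}
Proving a converse by simulating the channel is an established method
\cite{winter,kem}. Cao et al.\ \cite{cao} use rejection sampling to simulate a
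channel with a link of fixed size, and relate that size to channel coding at the
complementary error probability. The greedy code below is the one analyzed by
Barman and Fawzi \cite{bf}. What we add is a single simulation, accurate at all
error levels together, with a random link size that is independent of the input.
\end{remark}

\begin{proof}[Proof of Lemma \ref{l:4}]
\emph{Step 1: the size of the link.}
Write $W_x=W(\cdot|x)$ and fix $\eta>0$. Starting with the measure $\mu_0=0$, set
\[
\Delta_k=\sup_x\,(W_x-\mu_{k-1})^+(\cY),\qquad \mu_k=\mu_{k-1}\vee W_{x_k},
\]
where $x_k$ attains the supremum to within $\eta$. Then
$1=\Delta_1\ge\Delta_2\ge\cdots$. Maximum-likelihood decoding of $x_1,\dots,x_M$
succeeds with probability $\mu_M(\cY)/M$, so
\begin{equation}\label{eq:greedy}
\frac1M\sum_{k=1}^M\Delta_k\le\frac{\mu_M(\cY)}M+\eta\le\Pr\{B>M\}+\eta .
\end{equation}
Let $U$ and $\Theta$ be uniform on $(0,1)$, independent of each other and of
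everything else. Define
\[
N=\#\{k:\Delta_k>1-U\}\in\{1,2,\dots,\infty\},\qquad B'=\lceil N/\Theta\rceil .
\]
We have $\Pr\{N\ge k\}=\Delta_k$. Hence $\Pr\{B'>M\}=\E\min(N,M)/M$ equals the left
side of (\ref{eq:greedy}). Conditioning on $A$ gives
\begin{equation}\label{eq:dom}
\Pr\{KB'<A\}\ge\Pr\{KB<A\}-\eta .
\end{equation}
Put $a_k(x)=(W_x\wedge\mu_k)(\cY)$. If $N<\infty$, then
\begin{equation}\label{eq:cover}
a_N(x)\ge1-\Delta_{N+1}\ge U\qquad\text{for every }x .
\end{equation}

\emph{Step 2: ordering the mass of $W_x$.}
Let $\nu=\sum_k2^{-k}W_{x_k}$. Let $w(x,y)$ be a jointly measurable density of the
absolutely continuous part of $W_x$ with respect to $\nu$. Such a version exists
because $\cY$ is standard Borel. Give $\cY\times(0,\infty)\times(0,1)$ the measure
$\lambda=\nu\times\mathrm{Leb}\times\mathrm{Leb}$, and put
\[
H_x=\{(y,q,\xi):q<w(x,y)\},\qquad G_k=H_{x_1}\cup\dots\cup H_{x_k},\qquad
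G_0=\emptyset .
\]
Then $\lambda(G_k)=\mu_k(\cY)\le k$ and $\lambda(H_x\cap G_k)=a_k(x)$. On
$H_x\cap(G_k\setminus G_{k-1})$ define
\[
\tau_x(y,q,\xi)=a_{k-1}(x)+\xi\,\bigl(a_k(x)-a_{k-1}(x)\bigr),
\]
and set $\tau_x=\infty$ at all remaining points. Restricted to
$\{\tau_x<\infty\}$, the measure $\lambda$ is carried by $\tau_x$ to Lebesgue measure
on $(0,a_\infty(x))$, where $a_\infty=\sup_ka_k$. Let $\pi_x(dy|\tau)$ be the
conditional law of $y$ given $\tau_x=\tau$. Since $\{\tau_x<\infty\}\subset H_x$,
\begin{equation}\label{eq:below}
\int_0^{a_\infty(x)}\pi_x(\cdot|\tau)\,d\tau\le W_x .
\end{equation}
By (\ref{eq:cover}), $\{\tau_x<U\}\subset G_N$ whenever $N<\infty$.

\emph{Step 3: the simulation.}
Condition on $(U,\Theta)$ with $N<\infty$. Put $c=K/\Theta$ and $L=KB'\ge cN$. The
terminals share $L$ independent samples. Each has law $\lambda/N$ on $G_N$, with
the remaining probability on a dummy symbol. This law does not involve the input.

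Given an input $x$, the encoder assigns the \emph{lag} $\sigma=U-\tau_x$ to each
sample with $\tau_x<U$. The lag of one sample has density $1/N$ on $(0,U)$. The
encoder keeps such samples independently with probability
$(cN/L)e^{-c\sigma/L}\le1$, and discards all others. It sends the index of the
kept sample with the least lag, or an arbitrary index if none is kept. The
decoder reads the $y$-coordinate of that sample, using a fixed value for the dummy.

A sample is kept with lag at most $\sigma$ with probability $1-e^{-c\sigma/L}$, for
$\sigma\le U$. Hence the least lag has density $ce^{-c\sigma}$ on $(0,U)$, and no
sample is kept with probability $e^{-cU}$. The selection depends on the samples
only through their lags. So, given the least lag $\sigma$, the delivered $y$ has
law $\pi_x(\cdot|U-\sigma)$.

Let $\cE$ be the event that $N<\infty$ and some sample is kept. Fix $\Theta$ and
average over $U$. The law of the delivered $y$, restricted to $\cE$, is at most
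\begin{equation}\label{eq:sim}
\int_0^{a_\infty(x)}\pi_x(\cdot|\tau)\Bigl(\int_\tau^1ce^{-c(u-\tau)}du\Bigr)d\tau
\le W_x ,
\end{equation}
by (\ref{eq:below}). Moreover, for every $x$,
\begin{equation}\label{eq:fail}
\Pr(\{N<\infty\}\setminus\cE)\le\E\,e^{-cU}\le\E\,\frac\Theta K=\frac1{2K}.
\end{equation}

\emph{Step 4: conclusion.}
Take any code $(\varphi,\psi)$ with error $p$. Run the simulation with
$x=\varphi(V)$ and output $\psi(y,S)$. Given $(U,\Theta)$ with $N<\infty$, this is a
randomized source code with $KB'$ indices, so its error is at least $\alpha(KB')$.
On the other hand, the expected loss incurred on $\cE$ is at most $p$, by
(\ref{eq:sim}). Together with (\ref{eq:fail}), this yields
\[
\Pr\{KB'<A\}=\E\bigl[\alpha(KB');\,N<\infty\bigr]\le p+\frac1{2K}.
\]
Use (\ref{eq:dom}), and let $\eta\to0$ and $p\to\vep^*$. Finally, (\ref{eq:prod})
holds because $B\le M$ and $A>KM$ together imply $KB<A$.
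\end{proof}

The last lemma connects the two kinds of spectra. For real $t$ put
\[
\Pi(t)=\inf_{\text{test pairs}}\Pr\{\imath\le\jmath+t\},\qquad
F(t)=\Pr\{B\le e^tA\}.
\]

\begin{lemma}[Comparison of spectra]\label{l:5}
For a threshold source, let $m\ge3$ be an integer and $a=\log(2m^3)$. Then for all
real $t$,
\[
\Pi(t-a)\le F(t)+\frac3m,\qquad F(t-a)\le\Pi(t)+\frac3m .
\]
\end{lemma}

\begin{proof}
For the first inequality, use $M(\cdot)$, $M_r$, $\cC_r$, $\cR$ and $J$ from the
proof of Lemma~\ref{l:3}, with $u_r=(r+1)/m$. Put $f(u)=\Pr\{B>e^tM(u)\}$. For
$r\in\cR$, choose a channel code with
$L_r=\max(1,\lfloor e^tM_r\rfloor)\ge e^tM_r/2$ messages and success probability at
least $f(u_r)-1/m$. Let $Q$ give mass at least $1/(mM_r)$ to each point of
$\cC_r$. This is possible because $|\cR|<m$. Let $X$ be the codeword of a uniform
message of the $J$th code, and a fixed input if $J=\infty$.

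Condition on an event $J=r\in\cR$ of positive probability. The decoding sets are
disjoint, so by (\ref{eq:g2}) the probability of correct decoding together with
$g(X,Y)\le L_r/m$ is at most $1/m$. Also $\jmath\le\log(mM_r)$. Hence, with
probability at least $f(u_r)-2/m$,
\[
\imath-\jmath>\log\frac{L_r}{m^2M_r}\ge t-a .
\]
By (\ref{eq:parts}) with $c_r=f(u_r)$, we get
$\Pr\{\imath>\jmath+t-a\}\ge\int_0^1f-3/m=1-F(t)-3/m$.

For the second inequality, fix a test pair and use $U$ and $h$ from the proof of
Lemma~\ref{l:1}. Put $\tilde f(u)=\Pr\{B\le e^{t-a}M(u)\}$. For $2\le r\le m-1$ let
\[
I_r=\bigl(\tfrac rm,\tfrac{r+1}m\bigr),\qquad h_r=h\bigl(\tfrac rm\bigr),\qquad
p_r=\Pr\{\imath\le\jmath+t\mid U\in I_r\}.
\]
We claim that $\tilde f((r-1)/m)\le p_r+1/m$. If $h_r=\infty$, then $p_r=1$ and the
claim is trivial. Otherwise $\lceil me^{h_r}\rceil$ independent samples of $Q$ meet
$\Gamma(V)$ with probability at least $(r/m)(1-e^{-m})>(r-1)/m$. Thus
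$M((r-1)/m)\le2me^{h_r}$, and it suffices to prove $\beta(L)\le p_r+1/m$ for every
positive integer $L\le e^{h_r+t}/m^2$.

Draw $L$ codewords independently from $P_{X|U\in I_r}\le mP_X$, and decode by the
test $g>e^{h_r+t}$. The true codeword fails with probability at most $p_r$,
because $\jmath\ge h_r$ on $\{U\in I_r\}$. By (\ref{eq:g1}), each other codeword
passes with probability at most $me^{-h_r-t}$. This proves the claim. As
$\tilde f$ is nondecreasing,
\[
F(t-a)=\int_0^1\tilde f\le\frac2m+\frac1m\sum_{r=2}^{m-1}
\tilde f\Bigl(\frac{r-1}m\Bigr)\le\frac3m+\Pr\{\imath\le\jmath+t\}.\qedhere
\]
\end{proof}

We now examine the remainder terms.

\begin{example}[The constant in Lemma \ref{l:4} is optimal]\label{ex:half}
Fix $N\ge2$, and take a random bipartite graph on $T+T$ vertices with edge
probability $1/N$. By Hoeffding's inequality and a union bound, there are graphs
in which every set of $M\le N^2$ vertices on one side has
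$T(1-(1-1/N)^M+o(1))$ neighbors, uniformly as $T\to\infty$.

Let $V$ be a uniform left vertex and $\Gamma(v)$ its set of neighbors. Let the
channel map a left vertex to a uniform neighbor. Uncoded transmission gives
$\vep^*=0$. For $M\le N^2$, counting neighbors gives
\[
\alpha(M)=\Bigl(1-\frac1N\Bigr)^M+o(1),\qquad
1-\beta(M)=\frac NM\Bigl(1-\Bigl(1-\frac1N\Bigr)^M\Bigr)+o(1).
\]
Let $N\to\infty$, with $T$ growing fast enough. Then $\Pr\{A>Nx\}\to e^{-x}$ and
$\Pr\{B>Nx\}\to\int_0^1e^{-\theta x}d\theta$ for $x>0$. Therefore
\[
\Pr\{KB<A\}\to\int_0^1\frac{\theta\,d\theta}{\theta+K}=\frac1{2K}-O(K^{-2}),
\]
and $1/(2K)$ cannot be replaced by $c/K$ with $c<1/2$.

In this example $\alpha(N)$ and $\beta(N)$ both tend to $1/e$. By monotonicity,
$\alpha(M)+\beta(M)\ge1/e-o(1)$ for every $M$, although the joint error is zero.
\end{example}

\begin{example}[The orders in Lemmas \ref{l:1} and \ref{l:3} are optimal]
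\label{ex:root}
Fix $m\ge2$. Put $s_k=1-k/(2m)\ge1/2$ for $1\le k\le m$, and let $\bar s$ be their
average. The source has $m$ classes of probability $1/m$, and class $k$ is uniform
on $N_k$ points. Below, $o(1)$ refers to the limit $N_1\to\infty$,
$N_{k+1}/N_k\to\infty$. The channel has $m$ types of inputs. An input of type $k$
produces a common erasure symbol with probability $1-s_k$.

In both constructions type $k$ has $O(N_k)$ inputs. So for any code, erasures and
source points sent to types below their class contribute $o(1)$ to the success
probability. Let $\theta_k$ be the fraction of class $k$ sent to type $k$. Points
sent to higher types contribute at most
\begin{equation}\label{eq:higher}
\frac1m\sum_k(1-\theta_k)\Bigl(s_k-\frac1{2m}\Bigr).
\end{equation}

(a) A reproduction consists of one guess from each class, and is acceptable if it
contains $V$. Type $k$ has $2mN_k$ inputs. An unerased output is an unordered pair,
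made of the input and a uniformly chosen other input of the same type. Take $Q$
uniform, and take $X$ uniform on type $k$ given class $k$. Then
$\imath-\jmath=\log m^2$ unless there is an erasure. Hence
$\Pr\{\imath\le\jmath+t\}\le1-\bar s$ whenever $m>e^{t/2}$.

For $c$ distinct inputs of type $k$, the sum of $\max_xW(y|x)$ over unerased $y$ is
$s_k\bigl(c-\binom c2/(2mN_k-1)\bigr)$, which is nondecreasing in $c$. Points sent
to their own type thus contribute at most
$\frac1m\sum_ks_k(\theta_k-\theta_k^2/(4m))+o(1)$. Add (\ref{eq:higher}) and use
$\theta^2/8+(1-\theta)/2\ge1/8$ on $[0,1]$ to get
\[
\vep^*\ge1-\bar s+\frac1{8m}-o(1).
\]
So the remainder in Lemma~\ref{l:1} must be at least $1/(8(e^{t/2}+1))$.

(b) Now require exact reproduction. Put $K=m^2$ and $N_k'=N_1+\dots+N_k$. Type $k$
has $KN_k'$ inputs. An unerased output is $(y_1,\dots,y_m)$, where $y_k$ is the
input and every other $y_l$ is an independent uniform input of type $l$. Since
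$\Pr\{A\le N_k'\}\ge k/m$ and $\Pr\{B>KN_k'\}\ge s_k$, we have
$\Pr\{B\le KA\}\le1-\bar s$.

Let $\theta$ be the average of the $\theta_k$. Write the sum of
$\max_vP_V(v)W(y|\varphi(v))$ over unerased $y$ as an expectation under the uniform
law on these outputs. This shows that points sent to their own type contribute at
most $m\,\E\max_ks_k\zeta_k+o(1)$, where the $\zeta_k$ are independent Bernoulli
variables of means $\theta_k/K$. We have
\[
\max_ks_k\zeta_k\le\sum_ks_k\zeta_k-\tfrac12\mathbf 1\Bigl\{\sum_k\zeta_k\ge2\Bigr\},
\qquad\Pr\Bigl\{\sum_k\zeta_k=2\Bigr\}\ge\frac{\theta^2}{2m^2}-\frac1{m^3}.
\]
Add (\ref{eq:higher}) and use $\theta^2/4+(1-\theta)/2\ge1/4$ to get
\[
\vep^*\ge\Pr\{B\le KA\}+\frac1{4\sqrt K}-\frac1{2K}-o(1).
\]
\end{example}

\section{Theorems on Transmissibility}\label{s:zero}

In this section $\sV$ is any general source, so side information and losses in
$[0,1]$ are allowed. The two conditions below play the roles of strict domination
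and domination in \cite{vvs,han}. The direct theorem is the usual two-step
construction, stated for comparison with the converse.

\begin{theorem}[Direct theorem]\label{t:d0}
Suppose that for some integers $M_n$, some inputs $X_n$ and some admissible
$\{\gamma_n\}$,
\begin{equation}\label{eq:d0}
\alpha_n(M_n)+\Pr\Bigl\{\frac{\imath_n}n\le\frac{\log M_n}n+\gamma_n\Bigr\}\to0 .
\end{equation}
Then $\sV$ is transmissible over $\sW$ by separate source and channel codes.
\end{theorem}

\begin{proof}
Join a source code and a channel code of size $M$ through a uniformly random
permutation of the indices. This gives
\begin{equation}\label{eq:tandem}
\vep_n^*\le\alpha_n(M)+\beta_n(M).
\end{equation}
By (\ref{eq:fein}) and (\ref{eq:d0}), both terms vanish for $M=M_n$.
\end{proof}

To express the converse with finite $M_n$, we assume that
\begin{equation}\label{eq:fin}
\text{for each $n$,}\quad\lim_{M\to\infty}\alpha_n(M)=0\quad\text{or}\quad
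\lim_{M\to\infty}\beta_n(M)=1 .
\end{equation}
The first alternative holds in the model of \cite{han}. The second holds, by
Fano's inequality, whenever $\sup_{X_n}I(X_n;Y_n)<\infty$. The assumption excludes
cases such as a continuous variable sent exactly over a noiseless real channel.
It is used only in the next theorem.

\begin{theorem}[Converse theorem]\label{t:c0}
Assume (\ref{eq:fin}), and let $\sV$ be transmissible over $\sW$. Then for every
admissible $\{\gamma_n\}$ there are integers $M_n$ and $M_n'\ge e^{-n\gamma_n/2}M_n$
with
\begin{equation}\label{eq:almost}
\alpha_n(M_n)+\beta_n(M_n')\to0 ,
\end{equation}
and there are inputs $X_n$ with
\begin{equation}\label{eq:c0}
\alpha_n(M_n)+\Pr\Bigl\{\frac{\imath_n}n\le\frac{\log M_n}n-\gamma_n\Bigr\}\to0 .
\end{equation}
\end{theorem}

\begin{remark}
Since $n\gamma_n$ may diverge arbitrarily slowly, separation at vanishing error
loses at most an arbitrarily slowly growing number of bits.
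Example~\ref{ex:half} shows that one cannot require $M_n'=M_n$, and hence that
(\ref{eq:d0}) is not necessary.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:c0}]
Put $K_n=\lfloor e^{n\gamma_n/2}/2\rfloor$ and
$\delta_n=(\vep_n^*+1/(2K_n))^{1/2}\to0$. It suffices to treat large $n$, for which
$K_n\ge1$ and $\delta_n<1$.

Suppose first that $\beta_n(M)>\delta_n$ for some $M$. Let $M_n'+1$ be the least
such $M$, so that $M_n'\ge1$ and $\beta_n(M_n')\le\delta_n$. Set
$M_n=K_n(M_n'+1)\le2K_nM_n'$. Then (\ref{eq:prod}) gives $\alpha_n(M_n)\le\delta_n$.

Otherwise $\beta_n(M)\le\delta_n$ for all $M$. By (\ref{eq:fin}) we can then choose
$M_n=M_n'$ with $\alpha_n(M_n)\le\delta_n$. This proves (\ref{eq:almost}). For
(\ref{eq:c0}), apply (\ref{eq:vh}) with $t=n\gamma_n/2$ to channel codes of size
$M_n'$ with vanishing error.
\end{proof}

\section{$\vep$-Transmissibility Theorems}\label{s:eps}

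We now prove the main theorems. Throughout, $\sW$ is any general channel and
$0\le\vep<1$.

\begin{theorem}[$\vep$-Direct theorem]\label{t:d}
Let $\sV$ be a threshold source. The following conditions are equivalent, and each
implies that $\sV$ is $\vep$-transmissible over $\sW$.

1) For some test pairs $(Q_n,P_{X_n|V_n})$ and some admissible $\{\gamma_n\}$,
\[
\limsup_{n\to\infty}\Pr\Bigl\{\frac{\imath_n}n\le
\frac1n\log\frac1{Q_n(\Gamma_n(V_n))}+\gamma_n\Bigr\}\le\vep .
\]

2) For some admissible $\{\gamma_n\}$,
\[
\limsup_{n\to\infty}\Pr\Bigl\{\frac1n\log B_n\le\frac1n\log A_n+\gamma_n\Bigr\}
\le\vep .
\]
\end{theorem}

\begin{proof}
Condition 1) is sufficient by Lemma~\ref{l:1} with $t=n\gamma_n$. For the
equivalence, choose integers $m_n\to\infty$ with $\log(2m_n^3)\le n\gamma_n/2$ for
large $n$. Lemma~\ref{l:5} and monotonicity give
\[
F_n(n\gamma_n/2)\le\Pi_n(n\gamma_n)+o(1),\qquad
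\Pi_n(n\gamma_n/2)\le F_n(n\gamma_n)+o(1).
\]
The sequence $\{\gamma_n/2\}$ is admissible, and the infimum defining $\Pi_n$ can be
approached to within $1/n$.
\end{proof}

\begin{theorem}[$\vep$-Converse theorem]\label{t:c}
Let a threshold source $\sV$ be $\vep$-transmissible over $\sW$. Then the following
conditions hold.

1) For some test pairs $(Q_n,P_{X_n|V_n})$ and every admissible $\{\gamma_n\}$,
\[
\limsup_{n\to\infty}\Pr\Bigl\{\frac{\imath_n}n<
\frac1n\log\frac1{Q_n(\Gamma_n(V_n))}-\gamma_n\Bigr\}\le\vep .
\]

2) For every admissible $\{\gamma_n\}$,
\[
\limsup_{n\to\infty}\Pr\Bigl\{\frac1n\log B_n<\frac1n\log A_n-\gamma_n\Bigr\}
\le\vep .
\]
Condition 2) is necessary for every general source.
\end{theorem}

\begin{proof}
For 1), apply Lemma~\ref{l:2} with $t=n\gamma_n$ to any codes whose errors have
upper limit at most $\vep$. For 2), apply Lemma~\ref{l:4} with
$K=\lfloor e^{n\gamma_n}\rfloor$.
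\end{proof}

\begin{remark}
Let the source be countable and $\Gamma_n(v)=\{v\}$. With $Q_n=P_{V_n}$,
Theorem~\ref{t:d} gives the sufficiency of (\ref{eq:han}) with the plus sign. For
any $Q_n$ we have $\Pr\{Q_n(V_n)\ge e^tP_{V_n}(V_n)\}\le e^{-t}$. Taking
$t=n\gamma_n/2$ and applying Theorem~\ref{t:c} with $\gamma_n/2$ gives the necessity
of (\ref{eq:han}) with the minus sign. Thus Theorems 4.1, 4.2, 5.1 and 5.2 of
\cite{han}, for standard Borel channel alphabets, are special cases.

Han \cite[Remark 5.1]{han} notes that the domination conditions do not generalize
to $\vep>0$. The conditions 2) show that, for threshold sources, the source and the
channel can nevertheless be evaluated separately at every $\vep$.
\end{remark}

The margin matters only if $\log A_n$ and $\log B_n$ can be at bounded distance
with nonvanishing probability.

\begin{definition}
The source is \emph{diffuse} if
$\sup_{0\le c\le\infty}\Pr\{c\le\log A_n\le c+1\}\to0$. The channel is
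\emph{diffuse} if the same holds with $B_n$ in place of $A_n$.
\end{definition}

For example, a source is diffuse if $(\log A_n-c_n)/\sqrt n$ has a nondegenerate
normal limit for some constants $c_n$. This is the usual normal approximation
with positive dispersion.

\begin{theorem}[Necessary and sufficient condition]\label{t:exact}
Let $\sV$ be a threshold source, and let $\sV$ or $\sW$ be diffuse. Then
\[
\vep_n^*=\Pr\{B_n\le A_n\}+o(1)
=\inf_{\text{test pairs}}\Pr\{\imath_n\le\jmath_n\}+o(1).
\]
Hence each condition of Theorem~\ref{t:d}, with $\gamma_n$ replaced by $0$, is
necessary and sufficient for $\vep$-transmissibility.
\end{theorem}

\begin{proof}
Fix $t>0$. One of $A_n,B_n$ satisfies the diffuseness condition. Conditioning on
the other gives $\Pr\{e^{-t}A_n\le B_n\le e^tA_n\}\to0$. So, for fixed $K$, the
probabilities in Lemmas~\ref{l:3} and \ref{l:4} both equal $F_n(0)+o(1)$. Letting
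$K\to\infty$ proves the first equality. Likewise $F_n(\pm a)=F_n(0)+o(1)$ for fixed
$a$, and Lemma~\ref{l:5} gives
\[
F_n(-a)-\frac3m\le\Pi_n(0)\le F_n(a)+\frac3m .
\]
Letting $m\to\infty$ proves the second equality.
\end{proof}

Diffuseness cannot simply be omitted: in Example~\ref{ex:half}, $\vep^*=0$ while
$\Pr\{B\le A\}\to1-\log2$. The next example shows why the input must depend on
the source, and why Theorem~\ref{t:d} excludes side information.

\begin{example}\label{ex:side}
Put $N=2^n$. The channel has $N^2$ noiseless inputs, and $N^4$ further inputs that
are erased with probability $1/2$ and received correctly otherwise. Then
$\beta_n(M)=0$ for $M\le N^2$, $\beta_n(M)\to1/2$ for $N^2\ll M\le N^4$, and
$\beta_n(M)\to1$ for $M\gg N^4$. So $\log_NB_n$ tends in law to the uniform
distribution on $\{2,4\}$.

(a) Let the source be an equal mixture of uniform laws on disjoint sets of sizes
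$N$ and $N^3$, reproduced exactly. Then $\log_NA_n$ tends to the uniform
distribution on $\{1,3\}$, and Lemmas~\ref{l:3} and \ref{l:4} give $\vep_n^*\to1/4$.

Suppose instead that $X_n$ is independent of $V_n$ and is noiseless with probability
$\theta_n$. Consider the event that there is an erasure, or that $V_n$ lies in the
large set and $X_n$ is noiseless. Its probability is
$(1-\theta_n)/2+\theta_n/2=1/2$. Counting outputs and source points shows that on
this event $\imath_n-\jmath_n\le-\frac12\log N$, except with vanishing probability,
for every $Q_n$. Thus the bound $\E[(1+e^{\imath_n-\jmath_n})^{-1}]$ of \cite{la} is
at least $1/2-o(1)$.

(b) Let $V_n=(V',V'')$ be uniform on a product of sets of sizes $N$ and $N^2$, again
reproduced exactly. The decoder learns $V''$ with probability $1/2$, independently
of $V_n$, and learns nothing otherwise. We have $\alpha_n(N)\le1/2$,
$\alpha_n(N^3)=0$ and
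\[
1-\alpha_n(M)\le\tfrac12\min(1,M/N)+\tfrac12\min(1,M/N^3).
\]
So $\log_NA_n$ has the same limit as in (a), and condition 2) of Theorem~\ref{t:d}
holds with $\vep=1/4$. But suppose that a code maps a fraction $\theta$ of the source
to noiseless inputs. That part contributes at most $\theta/2+1/N$ to the success
probability, and the rest contributes at most $(1-\theta)/2+1/N$. Hence
$\vep_n^*\ge1/2-2/N$.
\end{example}

\section{Separation Theorems of the Traditional Type}\label{s:sep}

We finally pass from spectra to rates. With $R$ ranging over $[0,\infty)$ and
$\inf\emptyset=\infty$, the minimum source coding rate and the capacity are
\[
R_f(\sV)=\inf\{R:\lim_n\alpha_n(\lceil e^{nR}\rceil)=0\},\qquad
C(\sW)=\sup\{R:\lim_n\beta_n(\lceil e^{nR}\rceil)=0\}.
\]
Their optimistic versions $\underline R_f(\sV)$ and $\overline C(\sW)$ are defined
with $\liminf$ in place of $\lim$.

\begin{theorem}\label{t:sep}
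Let $\sV$ be any general source, with or without side information, and let $\sW$ be
any general channel.

1) If $R_f(\sV)<C(\sW)$, then $\sV$ is transmissible over $\sW$ by separate codes.

2) If $\sV$ is transmissible over $\sW$, then $\underline R_f(\sV)\le C(\sW)$ and
$R_f(\sV)\le\overline C(\sW)$. In particular, $R_f(\sV)\le C(\sW)$ if in addition
$\underline R_f(\sV)=R_f(\sV)$ or $\overline C(\sW)=C(\sW)$.
\end{theorem}

\begin{remark}
For countable sources reproduced exactly and without side information, this is
\cite[Theorems 6.6 and 6.7]{han}; see also \cite{vvs}. The assumption of \cite{ef13}
is that, outside a set of vanishing probability, every distortion ball has
probability at most $e^{-nR(D)+o(n)}$. It implies $\underline R_f(\sV)\ge R(D)$. So
statement 2) recovers the conclusion $R(D)\le C(\sW)$ obtained there, and it also
applies without that assumption.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:sep}]
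Statement 1) follows from (\ref{eq:tandem}). For 2), let $0\le R<R'$ and apply
(\ref{eq:prod}) with $M=\lceil e^{nR}\rceil$ and $K=n$. This gives
\[
\beta_n(\lceil e^{nR}\rceil)\,\alpha_n(\lceil e^{nR'}\rceil)\to0 .
\]
If $R>C(\sW)$, the first factor has a positive upper limit, so
$\underline R_f(\sV)\le R'$. If $R>\overline C(\sW)$, it has a positive lower limit,
so $R_f(\sV)\le R'$.
\end{proof}

For threshold sources, separate knowledge of the source and the channel also
determines the limiting error, on any diverging scale.

\begin{theorem}\label{t:limit}
Let $\sV$ be a threshold source. Suppose that, for some constants $c_n$ and
$s_n\to\infty$, the variables $(\log A_n-c_n)/s_n$ and $(\log B_n-c_n)/s_n$ converge
in law to real random variables $\mathsf A$ and $\mathsf B$ with no common atom.
Taking $\mathsf A$ and $\mathsf B$ independent,
\[
\lim_{n\to\infty}\vep_n^*=\Pr\{\mathsf B<\mathsf A\}.
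\]
\end{theorem}

\begin{proof}
The pair converges jointly, by independence, and $\Pr\{\mathsf A=\mathsf B\}=0$. For
fixed $K$ we have $(\log K)/s_n\to0$, so the probabilities in Lemmas~\ref{l:3} and
\ref{l:4} both tend to $\Pr\{\mathsf B<\mathsf A\}$. Let $K\to\infty$.
\end{proof}

\begin{example}[Dispersions add]
For a threshold source, suppose that $(\log A_n-a_n)/\sqrt n$ and
$(\log B_n-b_n)/\sqrt n$ have centered normal limits with variances $\sigma_1^2$ and
$\sigma_2^2$, not both zero. If $(a_n-b_n)/\sqrt n\to r\in\mathbb R$, then
\[
\vep_n^*\to\Phi\Bigl(r\big/\sqrt{\sigma_1^2+\sigma_2^2}\Bigr),
\]
where $\Phi$ is the standard normal distribution function. This law was proved for
memoryless systems in \cite{wik,kv}. Here it follows from the two normal
approximations alone, whatever the memory or the distortion measure. Limits that
are not normal, such as the switched Gaussian convolution of \cite{yh}, are covered
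by Theorem~\ref{t:limit} in the same way. The theorem gives no third-order terms.
\end{example}

\begin{thebibliography}{99}

\bibitem{shannon} C. E. Shannon, ``Coding theorems for a discrete source with a
fidelity criterion,'' \emph{IRE National Convention Record}, part 4,
pp.~142--163, 1959.

\bibitem{vvs} S. Vembu, S. Verd\'u and Y. Steinberg, ``The source-channel
separation theorem revisited,'' \emph{IEEE Trans. Inform. Theory}, vol.~41, no.~1,
pp.~44--54, 1995.

\bibitem{han} T. S. Han, ``Joint source-channel coding revisited:
Information-spectrum approach,'' arXiv:0712.2959, 2007.

\bibitem{campo} A. Tauste Campo, G. Vazquez-Vilar, A. Guill\'en i F\`abregas and
A. Martinez, ``Random-coding joint source-channel bounds,'' \emph{Proc. IEEE
International Symposium on Information Theory}, 2011.

\bibitem{vazquez} G. Vazquez-Vilar, A. Tauste Campo, A. Guill\'en i F\`abregas and
A. Martinez, ``Bayesian $M$-ary hypothesis testing: The meta-converse and
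Verd\'u-Han bounds are tight,'' \emph{IEEE Trans. Inform. Theory}, vol.~62, no.~5,
2016.

\bibitem{ef26} N. Elkayam and M. Feder, ``One-shot information theory via the
pairwise error probability: Lossy, joint source-channel, erasure, and multiuser
coding,'' arXiv:2608.15169, 2026.

\bibitem{csiszar} I. Csisz\'ar, ``On the error exponent of source-channel
transmission with a distortion threshold,'' \emph{IEEE Trans. Inform. Theory},
vol.~28, no.~6, 1982.

\bibitem{wik} D. Wang, A. Ingber and Y. Kochman, ``The dispersion of joint
source-channel coding,'' \emph{Proc. 49th Allerton Conference}, 2011.

\bibitem{kv} V. Kostina and S. Verd\'u, ``Lossy joint source-channel coding in the
finite blocklength regime,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, no.~5,
pp.~2545--2575, 2013.

\bibitem{la} C. T. Li and V. Anantharam, ``A unified framework for one-shot
achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inform. Theory},
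vol.~67, no.~5, 2021.

\bibitem{yh} R. Yaguchi and M. Hayashi, ``Second order analysis for joint
source-channel coding with general channel and Markovian source,'' \emph{IEEE
Trans. Inform. Theory}, vol.~65, no.~9, 2019.

\bibitem{cq} Z. Baghali Khanian, M. Hayashi, D. Leung, F. Salek and G. Smith,
``Joint source-channel coding over classical-quantum channels: Second-order
asymptotics and logarithmic terms,'' arXiv:2612.47863.

\bibitem{ams} M. Agarwal, S. Mitter and A. Sahai, ``A universal, operational theory
of unicast multi-user communication with fidelity criteria,'' arXiv:1302.5860,
2013.

\bibitem{ef13} N. Elkayam and M. Feder, ``Information spectrum approach to the
source channel separation theorem,'' arXiv:1306.6288, 2013.

\bibitem{feinstein} A. Feinstein, ``A new basic theorem of information theory,''
\emph{IRE Trans. PGIT}, vol.~4, pp.~2--22, 1954.

\bibitem{vh} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,''
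\emph{IEEE Trans. Inform. Theory}, vol.~40, no.~4, pp.~1147--1157, 1994.

\bibitem{ump} Y. Y. Shkel, V. Y. F. Tan and S. C. Draper, ``Unequal message
protection: Asymptotic and non-asymptotic tradeoffs,'' \emph{IEEE Trans. Inform.
Theory}, vol.~61, no.~10, 2015.

\bibitem{winter} A. Winter, ``Compression of sources of probability distributions
and density operators,'' arXiv:quant-ph/0208131, 2002.

\bibitem{kem} R. Koetter, M. Effros and M. M\'edard, ``A theory of network
equivalence, Part I: Point-to-point channels,'' \emph{IEEE Trans. Inform. Theory},
vol.~57, no.~2, 2011.

\bibitem{cao} M. X. Cao, N. Ramakrishnan, M. Berta and M. Tomamichel, ``Channel
simulation: Finite blocklengths and broadcast channels,'' arXiv:2212.11666, 2022.

\bibitem{bf} S. Barman and O. Fawzi, ``Algorithmic aspects of optimal channel
coding,'' arXiv:1508.04095, 2015.

\end{thebibliography}
\end{document}
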